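# A Product Law for the Minimax Gap of Well-Specified Model Selectors in Cross-silo Federated Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

A federated "super model" keeps one personalized model per client and routes each test image with a selector. Xu et al. train this selector either on client indices (FedSM) or on the losses of the models (FedSM-extra). We determine how far these choices can be improved, measuring the gap between the routed risk and the risk obtained when the client is known.

We assume fixed models, losses in $[0,1]$, a labeling law shared by all clients, and a client posterior in a known class of log-cardinality $p$. Take $M$ indexed images and $N$ independent annotated images, with $\ln M\ll p\ll\min(M,N)$. In the worst case over classes, the minimax gap is asymptotically $\sqrt{p/(2M)}$ from the indices and $\sqrt{p/(2N)}$ from the annotations. From both it is $p/(2\sqrt{MN})$, which is the product of the two, including the constant. We also determine, up to constants, the minimax gap of the worst-off client.

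## 1. Introduction

Medical institutions seldom have enough annotated images to train alone, and their images differ enough to make a single federated model hard to train. Xu et al. [1] respond with a super model, in which a **model selector** decides which personalized model handles each test image.

The selector can learn from two kinds of labels. A **client index** says where an image came from and costs nothing. An **annotation** reveals the loss of every model on that image, but requires an expert. FedSM uses the first kind, while its Ensemble and FedSM-extra variants use the second. The theory in [1] concerns the optimization of the personalized models and leaves the statistical cost of the selector open.

We study this cost, which we call the **selection gap**. It is the extra risk caused by having to infer the client from the image. Our contributions are as follows. They assume fixed models with bounded losses, a shared labeling law and a well-specified finite selector class. The lower bounds are worst-case over classes and need $p$ large compared with $\ln M$.

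- We prove the product law in the abstract. Its lower bounds hold for arbitrary learners, even when an oracle then picks the best of $e^{o(p)}$ candidates.
- For $N\gg p$ images carrying both labels, either label alone leaves a gap of order $\sqrt{p/N}$. Adding the cross-entropy to the routing loss gives the optimal order $p/N$.
- With $m$ unannotated and $n$ annotated images at each of $K$ clients, where $m\ge n\ge\max(p,\ln K)$, the minimax gap of the worst-off client is of order $p/\sqrt{mn}+\sqrt{(\ln K)/n}$.

## 2. Related Works

**Multiple-Source Adaptation.** Mansour, Mohri and Rostamizadeh [2] introduced distribution-weighted combinations of source models. The reweighting in Section 3.4 is theirs. The closest work is by Cortes et al. [3], who learn a domain classifier from unannotated data and then tune $K$ mixture weights. Their guarantee for a conditional maximum-entropy classifier converges at rate $M^{-1/2}$. We show that, for general classes, this two-stage design cannot beat the square-root rate by tuning over $e^{o(p)}$ candidates, whereas joint training can.

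**One Kind of Label.** Learning from indices is a form of behavior cloning with a stochastic demonstrator, for which the upper rate $\sqrt{p/M}$ is known [4]. Learning from annotations is classical selection from a finite class, where the expression $\sqrt{p/(2N)}$ is also familiar [5, 6]. We do not claim these two upper rates as new. Askin et al. [7] train federated routers from model evaluations.

**Both Kinds of Label.** Zeng et al. [8] train a gate with a task loss and a domain loss, so combining the two is already used in practice. Information available only during training is known to accelerate learning in some problems [9]. Products of errors also appear in doubly robust estimation [10], where both nuisance functions are estimated. We place no model on the labeling law. To our knowledge, the joint minimax rate, its constant and its per-client form are new.

**Proof Techniques.** We use the information-ratio method [6] with minimax duality [11], and Arimoto's strong-converse argument [12]. The per-client algorithm combines Zhang's information inequality [13], Catoni's quadratic truncation [14] and exponential weights [5].

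## 3. Methodology

**Motivation.** The selection gap is an inner product between the selector's error and the loss vector. Client indices make the error small. Annotations are then needed only to estimate the loss along at most $e^p$ short directions, and the estimation noise shrinks with their length. This suggests that the two rates multiply.

### 3.1 Problem Formulation

Images $x$ and annotations $y$ lie in finite sets, whose sizes never enter the bounds. There are $K\ge2$ clients. The personalized models $h_1,\dots,h_K$ are fixed, for instance by training on separate data. The loss of $h_k$ is $\ell_k(x,y)\in[0,1]$, and $\ell=(\ell_1,\dots,\ell_K)$.

A selector $s$ maps each image to a probability vector and uses model $k$ with probability $s_k(x)$. Let $q^*_k(x)$ be the probability that image $x$ came from client $k$.

**Assumption 1 (Shared Labeling Law).** Given $x$, the annotation $y$ is independent of the client index $k$.

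**Assumption 2 (Well-Specified Selector).** The posterior $q^*$ belongs to a known class $\mathcal Q$ with $\ln|\mathcal Q|\le p$.

Nothing else is assumed about the law of $x$ or of $y$ given $x$. For a network stored in a fixed number of bits, $p$ can be taken proportional to that number. The selection gap is

$$\Gamma(s)=\mathbb E\langle s(x),\ell(x,y)\rangle-\mathbb E\,\ell_k(x,y)=\mathbb E\langle s(x)-q^*(x),\ell(x,y)\rangle, \tag{1}$$

where the second equality uses Assumption 1. The gap may be negative.

A learner receives $M$ i.i.d. pairs $(x,k)$ and, independently, $N$ i.i.d. pairs $(x,y)$. Define

$$G(M,N)=\sup_{\ell,\mathcal Q}\ \inf_{\text{learner}}\ \sup_{\text{data law}}\ \mathbb E\,\Gamma(\hat s),$$

where the suprema respect both assumptions and the first also ranges over the finite spaces.

### 3.2 New Limit: The Product Law

**Theorem 1.** *Suppose Assumptions 1 and 2 hold. Write $\widetilde M=2M+1-\ln(M+1)$, and define $\widetilde N$ likewise.*

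*(i) For all $M,N\ge0$,*

$$G(M,N)\le\min\left\{\sqrt{\frac{p}{2(M+1)}},\ \sqrt{\frac{p}{2(N+1)}},\ \frac{p}{\sqrt{\widetilde M\widetilde N}}\right\}.$$

*(ii) There is an absolute constant $C$ such that, if $p\ge C\ln(M+2)$,*

$$G(M,N)=\Theta\left(\frac{p}{\sqrt{(M+p)(N+p)}}\right).$$

*(iii) If $p\to\infty$, $\ln M=o(p)$ and $p=o(\min(M,N))$, then*

$$G(M,0)\sim\sqrt{\frac p{2M}},\qquad G(0,N)\sim\sqrt{\frac p{2N}},\qquad G(M,N)\sim G(M,0)\,G(0,N).$$

**Remark 1.1 (FedSM).** With the segmentation models fixed, an index-trained selector is limited by $G(M,0)$. The lower bounds in (iii) persist if the learner outputs $e^{o(p)}$ candidates and is credited with the best one. Tuning a confidence threshold or mixture weights over a grid of that size therefore does not help.

**Remark 1.2 (Centralized Training).** The objectives of Ensemble and FedSM-extra depend only on the pooled pairs $(x,y)$, so their minimizers are limited by $G(0,N)$. In our hard instance for this case, every predictor is equivalent to a selector, and $\Gamma$ is the excess over the Bayes risk. The bound thus applies to any centralized learner that discards client indices. By Theorem 2 below, such learners are not an upper bound on attainable performance.

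**Remark 1.3 (Shared Images).** The lower bounds also hold when the annotated images are among the indexed ones. Splitting the sample then gives the same asymptotics if $N=o(M)$. If $M=N$, in the regime of (iii), it places the minimax gap between $(1-o(1))p/(2N)$ and $(1+o(1))p/N$.

**Remark 1.4 (Misspecification).** If $\mathcal Q$ only contains some $q$ with $\mathbb E\,\mathrm{TV}(q(x),q^*(x))\le\xi$, the bounds in (i) increase by at most $2\xi$.

**Remark 1.5 (Hard Selection).** Draw independent standard Gumbel variables $\omega_k$ once, and route to $\arg\max_k(\ln s_k(x)+\omega_k)$. This selector is deterministic at test time, and its expected gap is $\Gamma(s)$. Theorem 1 therefore also holds for hard selectors.

The proofs are in Appendices A and B.

### 3.3 Joint Objective

The sharp upper bound comes from minimax duality and is not constructive. When every image carries both labels, as in [1], a simple objective attains the optimal order.

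**Theorem 2.** *Suppose Assumptions 1 and 2 hold. Given $N$ i.i.d. triples $(x_i,k_i,y_i)$, let*

$$\hat q\in\arg\min_{q\in\mathcal Q}\ \sum_{i=1}^N\Big[-\ln q_{k_i}(x_i)+\langle q(x_i),\ell(x_i,y_i)\rangle\Big]. \tag{2}$$

*For every $t>0$, with probability at least $1-e^{-t}$, we have $\Gamma(\hat q)\le2(p+t)/N$.*

**Remark 2.1.** Each summand of Eq. (2) is convex in the selector's logits, although its second term alone need not be.

The proofs are in Appendix C.

### 3.4 All Together: Every Client

A small average gap can hide a client that would do better with its own model. Let $P_j$ be the image law of client $j$, and define

$$\Gamma_j(s)=\mathbb E_{x\sim P_j}\big[\langle s(x),\ell(x,y)\rangle-\ell_j(x,y)\big].$$

Here $q^*$ is the posterior under equal client weights. Each client holds $m$ unannotated and $n$ annotated images, all independent, with $m\ge n\ge1$. For a positive probability vector $z$, put

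$$q^z_k(x)=\frac{z_kq_k(x)}{\sum_jz_jq_j(x)}.$$

**Algorithm 1 (Joint selector training).** Set $b=\lfloor m/n\rfloor$, $\eta=\sqrt{b/2}$ and $\beta=\sqrt{2(\ln K)/n}$. Start with uniform weights $w$ on $\mathcal Q$ and $z$ on the clients, and normalize after every update. For $t=1,\dots,n$:

1. Draw $k_1,\dots,k_b$ independently from $z$. Take a fresh unannotated image $x_i$ from client $k_i$. Multiply $w(q)$ by $\prod_i\sqrt{q^z_{k_i}(x_i)}$.
2. Set $s_t=\sum_qw(q)\,q^z$.
3. Each client $j$ takes a fresh annotated pair $(x^j,y^j)$ and computes $\hat g_{t,j}=\langle s_t(x^j),\ell(x^j,y^j)\rangle-\ell_j(x^j,y^j)$.
4. Draw $J\sim z$ and let $u_q=\langle s_t(x^J)-q^z(x^J),\ell(x^J,y^J)\rangle$. Multiply $w(q)$ by $1+\eta u_q+\eta^2u_q^2/2$.
5. Multiply $z_j$ by $\exp(\beta\hat g_{t,j})$.

Output $\bar s=\frac1n\sum_ts_t$.

**Theorem 3.** *Under Assumptions 1 and 2, Algorithm 1 satisfies*

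$$\mathbb E\max_j\Gamma_j(\bar s)\le\min\left\{\frac{2p}{\sqrt{mn}},\sqrt{\frac{8p}{m}}\right\}+\sqrt{\frac{8\ln K}{n}}.$$

*If $p\ge C\ln(m+2)$ for a sufficiently large absolute constant $C$, the minimax value of $\mathbb E\max_j\Gamma_j$, in the worst case over $\ell$ and $\mathcal Q$, is*

$$\Theta\left(\frac{p}{\sqrt{(m+p)(n+p)}}+\min\left\{1,\sqrt{\frac{\ln K}{n}}\right\}\right).$$

**Remark 3.1.** This guarantee is statistical. Algorithm 1 enumerates $\mathcal Q$, and we make no claim about its computation, communication or privacy.

The proof is in Appendix D.

## 4. Conclusion

For fixed models, a shared labeling law and a well-specified selector class, the worst-case gaps left by client indices and by annotations multiply in the regime of Theorem 1(iii). On fully annotated data, using both labels improves $\sqrt{p/N}$ to order $p/N$, and no learner improves this order further. Particular selector classes may be easier, and characterizing them remains open.

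## A. Proof of the Upper Bounds in Theorem 1

A learner assigns a probability vector to each data set and test image. Learners therefore form a compact convex set, on which the expected gap is affine. By the minimax theorem, it suffices to bound the optimal Bayes gap $g$ under an arbitrary finitely supported prior on data laws. We may assume $g>0$.

### A.1 One More Sample

Extend both samples to infinite sequences. Let $Z_{ij}$ consist of the first $i$ indexed pairs and the first $j$ annotated pairs, and put

$$F(i,j)=I(q^*;Z_{ij})\in[0,p].$$

Fix $i\le M$ and $j\le N$, write $Z=Z_{ij}$, and let $(x,k,y)$ be a fresh triple. By the chain rule,

$$a:=F(i+1,j)-F(i,j)\ge I(q^*;k\mid x,Z),$$

$$a':=F(i,j+1)-F(i,j)\ge I(q^*;y\mid x,Z).$$

Consider the selector $s(x)=\mathbb E[q^*(x)\mid x,Z]$, which is the law of $k$ given $(x,Z)$. Let $A=\mathrm{TV}(q^*(x),s(x))$. Let $B$ be the total variation distance between the laws of $y$ given $(q^*,x,Z)$ and given $(x,Z)$. Pinsker's inequality yields $\mathbb EA^2\le a/2$ and $\mathbb EB^2\le a'/2$.

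Put $\ell^\circ=\mathbb E[\ell\mid q^*,x,Z]$ and $\bar\ell=\mathbb E[\ell\mid x,Z]$. Conditioning on $(x,Z)$ shows that

$$\mathbb E\langle s,\ell^\circ\rangle=\mathbb E\langle s,\bar\ell\rangle=\mathbb E\langle q^*,\bar\ell\rangle.$$

The Bayes gap of $s$ therefore has three expressions:

$$\mathbb E\langle s-q^*,\ell^\circ\rangle=\mathbb E\langle q^*,\bar\ell-\ell^\circ\rangle=\mathbb E\langle s-q^*,\ell^\circ-\bar\ell\rangle.$$

We have $\ell^\circ\in[0,1]^K$, $\|s-q^*\|_1=2A$ and $\|\ell^\circ-\bar\ell\|_\infty\le B$. The three expressions are thus at most $\mathbb EA$, $\mathbb EB$ and $2\mathbb E[AB]$, respectively. Since $s$ is available to the learner, Cauchy–Schwarz gives

$$g\le\min\left\{\sqrt{a/2},\ \sqrt{a'/2},\ \sqrt{aa'}\right\}\qquad\text{for all }i\le M,\ j\le N. \tag{3}$$

Summing $a\ge2g^2$ over $i=0,\dots,M$ with $j=0$ proves the first bound in (i). The second is symmetric.

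### A.2 A Path Through the Sample Sizes

Define an increasing sequence by $c_0=0$ and $c_u-c_{u-1}=1/c_u$. Then $c_1=1$ and $c_u^2-c_{u-1}^2=2-1/c_u^2$. Hence $c_u^2\ge u$, and in turn

$$c_u^2\ge2u-\sum_{r=1}^u\frac1r\ge2u-1-\ln u.$$

Start at $(i,j)=(0,0)$, and write $u=M+1-i$ and $v=N+1-j$. While $u,v\ge1$, Eq. (3) gives $aa'\ge g^2$. So at least one of the following holds:

$$a\ge g\,\frac{c_v}{c_u}=g(c_uc_v-c_{u-1}c_v),\qquad a'\ge g\,\frac{c_u}{c_v}=g(c_uc_v-c_uc_{v-1}).$$

Increase $i$ if the first holds, and $j$ otherwise. Each move raises $F$ by at least the decrease in $g\,c_uc_v$. The path ends with $c_uc_v=0$, so

$$p\ge g\,c_{M+1}c_{N+1}\ge g\sqrt{\widetilde M\widetilde N}.$$

This proves (i), and with it the upper bounds in (iii). The upper bound in (ii) follows by comparing $M$ and $N$ with $p$, using $\Gamma\le1$, $\widetilde M\ge M+1$ and $\widetilde N\ge N+1$. ∎

### A.3 Misspecification

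For Remark 1.4, let $\theta\in\mathcal Q$ be the approximant of $q^*$. Run the same argument with $F(i,j)=I(\theta;Z_{ij})$, conditioning on $\theta$ instead of $q^*$, and replacing $q^*(x)$ by $\tilde q=\mathbb E[q^*(x)\mid\theta,x,Z]$. This bounds $\mathbb E\langle s-\tilde q,\ell\rangle$ as before. By convexity of total variation, the remaining term satisfies

$$\mathbb E\langle\tilde q-q^*,\ell\rangle\le\mathbb E\,\mathrm{TV}(\tilde q,\theta(x))+\mathbb E\,\mathrm{TV}(\theta(x),q^*(x))\le2\xi.$$

Thus Eq. (3) holds with $g-2\xi$ in place of $g$. ∎

## B. Proof of the Lower Bounds in Theorem 1

### B.1 Construction

Let $D=\lfloor e^p\rfloor$. Let $x$ be uniform on a finite set carrying orthonormal, mean-zero sign functions $\phi_1,\dots,\phi_D$. The coordinates of $\{\pm1\}^D$ will do, as will parities on $O(p)$ bits.

Name two clients $+1$ and $-1$, and fix $\delta,\rho\in(0,1]$. For a uniformly random $\theta\in[D]$, draw $k,y\in\{\pm1\}$ independently given $x$, with

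$$\mathbb E[k\mid x]=\delta\phi_\theta(x),\qquad\mathbb E[y\mid x]=\rho\phi_\theta(x).$$

The two models predict the constants $+1$ and $-1$, under the loss $|h-y|/2$. Both assumptions hold, with $\mathcal Q$ the set of the $D$ possible posteriors. For $K>2$, split one client at random into $K-1$ identical clients with the same model.

Every selector, and every predictor with values in $[-1,1]$, is described by its mean prediction $f(x)$. Writing $\langle f,\phi\rangle=\mathbb E_x[f(x)\phi(x)]$, its gap is

$$\Gamma(f)=\frac\rho2\big(\delta-\langle f,\phi_\theta\rangle\big). \tag{4}$$

When $\delta=1$, this is the excess over the Bayes risk.

### B.2 Correlation Bound

A constant probability of misidentifying $\theta$ would not suffice, because a correlation as small as $\delta$ already closes the gap. We need a much stronger bound.

Let the learner output $S$ candidates. Let $W\le1$ be the largest value of $|\langle f,\phi_\theta\rangle|$ among them. Let $\mathbb E_0$ refer to the experiment in which all labels are independent fair signs. There the data are independent of $\theta$, so Bessel's inequality gives $\mathbb E_0W^2\le S/D$.

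The likelihood ratio of the true experiment to this one is

$$\Lambda=\prod_{i=1}^M\big(1+\delta k_i\phi_\theta(x_i)\big)\prod_{j=1}^N\big(1+\rho y_j\phi_\theta(x'_j)\big).$$

Under $\mathbb E_0$, the $M+N$ signs $k_i\phi_\theta(x_i)$ and $y_j\phi_\theta(x'_j)$ are independent and fair. These facts remain true if the two samples share images. They also remain true if the indices $k_i$ are fixed in advance, since each $\phi_\theta$ has mean zero.

For $0<\alpha\le1$, the coefficients $|\binom{1+\alpha}{r}|$ are nonincreasing in $r\ge2$. So for a fair sign $\zeta$ and $\delta<1$, the binomial series gives

$$\mathbb E(1+\delta\zeta)^{1+\alpha}\le1+\frac{\alpha(1+\alpha)}2\cdot\frac{\delta^2}{1-\delta^2}.$$

Put

$$p_0=\ln\frac DS,\qquad T=\frac{M\delta^2}{1-\delta^2}+\frac{N\rho^2}{1-\rho^2},$$

omitting any term whose sample size is zero. Since $(1+\alpha)/\alpha\ge2$ and $W\le1$, Hölder's inequality gives

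$$\mathbb EW=\mathbb E_0[\Lambda W]\le\big(\mathbb E_0\Lambda^{1+\alpha}\big)^{\frac1{1+\alpha}}\big(\mathbb E_0W^2\big)^{\frac\alpha{1+\alpha}}\le\exp\left(\frac{\alpha T}2-\frac{\alpha p_0}{1+\alpha}\right). \tag{5}$$

### B.3 Choice of Parameters

Set $\alpha=\sqrt{\ln(M+p)/p_0}$ and $p_1=(1-2\alpha)p_0$. Under (ii) with $S=1$, a sufficiently large $C$ ensures $\alpha\le1/4$ and $p_1\ge p/4\ge2$. Under (iii) with $S=e^{o(p)}$, we have $\alpha\to0$ and $p_1\sim p$.

If $T\le2p_1$, then Eq. (5) and $1/(1+\alpha)\ge1-\alpha$ give

$$\mathbb EW\le e^{-\alpha^2p_0}=\frac1{M+p}.$$

Each choice below has $T\le2p_1$ and $\delta\ge\delta^2\ge p_1/(M+p)$.

| Case | $\delta^2$ | $\rho^2$ |
|---|---|---|
| Any $M,N$ | $p_1/(M+p_1)$ | $p_1/(N+p_1)$ |
| $N=0$ | $2p_1/(M+2p_1)$ | $1$ |
| $M=0$ | $1$ | $2p_1/(N+2p_1)$ |

By Eq. (4), the expected gap of the best candidate is at least

$$\left(1-\frac1{p_1}\right)\frac{\delta\rho}2. \tag{6}$$

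The first row proves the lower bound in (ii). Under (iii), the three rows give $(1-o(1))$ times $p/(2\sqrt{MN})$, $\sqrt{p/(2M)}$ and $\sqrt{p/(2N)}$. This completes Theorem 1 and the lower bounds in Remarks 1.1–1.3. ∎

## C. Proof of Theorem 2

For probability vectors $q,q'$, let $\mathrm{BC}(q,q')=\sum_k\sqrt{q_kq'_k}$. For $\ell\in[0,1]^K$, the standard inequalities are

$$\langle q-q',\ell\rangle^2\le\mathrm{TV}(q,q')^2\le1-\mathrm{BC}(q,q')^2\le2\big(1-\mathrm{BC}(q,q')\big). \tag{7}$$

Fix $q\in\mathcal Q$. For one triple $(x,k,y)$, put

$$u=\langle q(x)-q^*(x),\ell(x,y)\rangle\in[-1,1],\qquad R=\sqrt{q_k(x)/q^*_k(x)}\;e^{-u/2}.$$

By Assumption 1 and Eq. (7),

$$\mathbb E[R\mid x,y]=\mathrm{BC}(q(x),q^*(x))\,e^{-u/2}\le e^{-u^2/2-u/2}\le1-u/2.$$

The last step uses $\ln(1+v)\ge v-v^2$ for $|v|\le1/2$. Hence $\mathbb ER\le e^{-\Gamma(q)/2}$.

If the objective of $q$ in Eq. (2) is at most that of $q^*$, then $\prod_iR_i\ge1$. By Markov's inequality, this has probability at most $e^{-N\Gamma(q)/2}$. A union bound over those $q$ with $\Gamma(q)>2(p+t)/N$ proves the theorem. ∎

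For Remark 2.1, move the logits in a direction $v$ and let $\bar v=\langle q,v\rangle$. The second derivative of a summand is

$$\sum_kq_k(v_k-\bar v)^2\big(1+\ell_k-\langle q,\ell\rangle\big)\ge0.$$

## D. Proof of Theorem 3

### D.1 Weighted Gap

Fix round $t$ and condition on the earlier rounds. Let $P_z=\sum_jz_jP_j$. The client posterior under the weights $z$ is $(q^*)^z$, so Eq. (1) gives

$$g_t:=\sum_jz_j\Gamma_j(s_t)=\mathbb E_{x\sim P_z}\langle s_t-(q^*)^z,\ell\rangle.$$

Let $w$ and $w'$ be the weights before and after Step 1. Define

$$H(q)=1-\mathbb E_{x\sim P_z}\mathrm{BC}\big(q^z(x),(q^*)^z(x)\big),\qquad V_t=\sum_qw'(q)H(q).$$

We track the log-weight of $q^*$, whose net increase over the whole run is at most $p$.

**Index update.** Put $R_q=\prod_i\sqrt{q^z_{k_i}(x_i)/(q^*)^z_{k_i}(x_i)}$ and $U=\sum_qw(q)R_q$. The log-weight of $q^*$ increases by $-\ln U$. Also, $\mathbb ER_q=(1-H(q))^b\le e^{-bH(q)}$. Two applications of Jensen's inequality give

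$$0\ge\mathbb E\ln\sum_qw(q)R_qe^{bH(q)}=\mathbb E\Big[\ln U+\ln\sum_qw'(q)e^{bH(q)}\Big]\ge\mathbb E[\ln U+bV_t].$$

The expected increase is therefore at least $b\,\mathbb EV_t$.

**Annotation update.** Let $\psi(v)=1+v+v^2/2>0$. Since $\psi(v)\psi(-v)=1+v^4/4\ge1$, we have

$$\ln\psi(v)\ge-\ln\psi(-v)\ge v-v^2/2.$$

Because $\sum_qw'(q)u_q=0$, the normalizer in Step 4 is $1+\frac{\eta^2}2\sum_qw'(q)u_q^2$. So the log-weight of $q^*$ increases by at least $\eta u_{q^*}-\eta^2Y/2$, where

$$Y=u_{q^*}^2+\sum_qw'(q)u_q^2=\sum_qw'(q)(u_q-u_{q^*})^2.$$

Conditionally on Step 1, we have $\mathbb Eu_{q^*}=g_t$, and Eq. (7) gives $g_t^2\le\mathbb EY\le2V_t$. The conditional expected increase is thus at least $\eta g_t-\eta^2V_t$.

**Summation.** Let $\bar g=\frac1n\sum_t\mathbb Eg_t$. Using $\eta^2=b/2$ and Jensen's inequality,

$$p\ge\sum_t\mathbb E\Big[\eta g_t+\frac b2V_t\Big]\ge n\eta\,\bar g+\frac{nb}4\,\bar g^2.$$

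If $\bar g>0$, each term on the right is at most $p$. Since $nb\ge m/2$, in all cases

$$\bar g\le\min\left\{\frac{2p}{\sqrt{mn}},\sqrt{\frac{8p}m}\right\}. \tag{8}$$

### D.2 Worst-Off Client

Let $z_t$ be the client weights in round $t$. For gains in $[-1,1]$, exponential weights satisfies [5, Theorem 2.2]

$$\max_j\sum_t\hat g_{t,j}-\sum_t\langle z_t,\hat g_t\rangle\le\frac{\ln K}\beta+\frac{\beta n}2=\sqrt{2n\ln K}.$$

For each $j$, the variables $\Gamma_j(s_t)-\hat g_{t,j}$ are martingale differences with conditional range of length 2. Hoeffding's lemma gives

$$\mathbb E\max_j\sum_t\big(\Gamma_j(s_t)-\hat g_{t,j}\big)\le\sqrt{2n\ln K}.$$

Finally, $\mathbb E\langle z_t,\hat g_t\rangle=\mathbb Eg_t$, and each $\Gamma_j$ is affine. Hence

$$\mathbb E\max_j\Gamma_j(\bar s)\le\bar g+\sqrt{8(\ln K)/n}.$$

Together with Eq. (8), this proves the first claim. Since $m\ge n$ and $\Gamma_j\le1$, it also gives the minimax upper bound.

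### D.3 Lower Bound

It suffices to obtain each of the two terms from a separate instance.

**First term.** Use the two clients of Appendix B. Give every other client its own extra image, and let its model have loss 1 on the original images. Routing an original image to such a model cannot help.

The informative data contain $2(m+n)$ indices, fixed in advance, and $2n$ annotations. Appendix B.2 covers this sampling scheme. The largest client gap is at least the average gap of these two clients. Eq. (6) therefore gives $\Omega\big(p/\sqrt{(m+p)(n+p)}\big)$.

**Second term.** Form $\lfloor K/2\rfloor$ pairs of clients, and give any leftover client its own image. Both clients in pair $i$ see only the image $x_i$. Their models predict $+1$ and $-1$, and all other models have loss 1 there. The annotation has mean $\rho\sigma_i$, where the $\sigma_i$ are independent fair signs and

$$\rho=\min\left\{\frac12,\sqrt{\frac{\ln K}{8n}}\right\}.$$

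The client posterior is known, so Assumption 2 holds.

The client whose model predicts $\sigma_i$ has gap at least $\rho$ times the probability of routing $x_i$ to another model. So the largest gap is nonnegative. It is at least $\rho/2$ unless the better model receives weight above $1/2$ in every pair, in which case the selector identifies all the signs.

The two possible laws of a pair's $2n$ annotations have KL divergence $2n\rho\ln\frac{1+\rho}{1-\rho}\le8n\rho^2\le\ln K$. By the Bretagnolle–Huber inequality, the Bayes error for one sign is at least $\frac14e^{-\mathrm{KL}}\ge1/(4K)$. The pairs are independent, so all signs are identified with probability at most

$$\left(1-\frac1{4K}\right)^{\lfloor K/2\rfloor}\le e^{-1/12}.$$

Therefore $\mathbb E\max_j\Gamma_j\ge(1-e^{-1/12})\rho/2$, which gives the second term. ∎
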